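# Choosing the Weight in Quadratic Basis Pursuit Without Knowing the Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic basis pursuit and its extension to phase calibration minimize a weighted sum of the trace and the $\ell_1$ norm. Bilen, Puy, Gribonval and Daudet compute the range of successful weights from the true signal. We ask whether a successful weight can be found from the measurements alone. For Gaussian sensors, and for arbitrary sensors under a small Gaussian perturbation, we prove that with high probability the range is either empty or of inverse polynomial length. Polynomially many semidefinite programs then do as well as an oracle that knows the signal. This holds for any number of sensors from twice the support size upward, including at the phase transition. We also prove that the bounds of Bilen et al. are exact for almost every sensing matrix. Randomness is necessary: in the worst case, finding a successful weight is NP-hard even when one is promised to exist.

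## I. Introduction

A compressive sensing system observes sparse signals $x_1,\dots,x_L\in\mathbb C^N$ through the products $y_{i,\ell}=m_i'x_\ell$. The sensors $m_1,\dots,m_M$ are known, and $'$ is the conjugate transpose. If each sensor adds its own unknown phase shift, the usable data are the cross measurements $g_{i,k,\ell}=y_{i,k}\overline{y_{i,\ell}}$. These are linear in $X=xx'$, where $x\in\mathbb C^{LN}$ stacks the signals. Lifting, as in PhaseLift [1], leads to the program

$$
\textbf{Phase-Cal:}\quad \min_{Z\succeq0}\ f_\lambda(Z)\triangleq\operatorname{Tr}Z+\lambda\|Z\|_1\quad\text{subject to}\quad m_i'Z_{k,\ell}m_i=g_{i,k,\ell},\tag{1}
$$

where $Z_{k,\ell}$ are the $N\times N$ blocks of $Z$ and $\|\cdot\|_1$ is entrywise [3], [4]. For $L=1$ this is quadratic basis pursuit, also called CPRL [2].

The weights for which $X$ is the unique minimizer of (1) form an interval, which we call the *window*. The algorithm P-Cal-$\lambda$ of Bilen et al. [4] computes bounds on the window and uses them to decide whether recovery is possible. It takes $x$ as an input. Optimal weights in [6], [7] are also defined through the unknown signal. Li and Voroninski [5] give explicit weights for Gaussian sensors, but only when $M$ exceeds a sufficient bound of order $K^2\log N$ for $K$-sparse signals. These results leave open whether a user can find a window whenever it exists. Near the phase transition, where windows close, they might be too narrow to hit.

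Related questions have been studied for other programs. Regularization paths can be exponentially long [8], [9], and optimizing a single parameter of a linear program can be NP-hard [10]. Grids approximate the optimal cost along a path [11], but this does not give exact recovery. The Lasso path with full column rank has polynomial length [12] in the smoothed model of Spielman and Teng [13]. Polynomial conditioning is known for perturbed linear programs [14] and for conic problems on uniformly random subspaces [15]. Program (1) is not polyhedral and has rank-one constraints, so these results do not cover it.

In this report we show that knowing the signal gives essentially no advantage in tuning (1) for randomly perturbed sensors (Section II). The proof does not locate the phase transition. It uses a linear change of the sensors that barely affects their distribution and widens the window. Section III proves the tightness of P-Cal-$\lambda$, which was observed experimentally in [4]. Section IV shows that in the worst case the digits of a successful weight can encode the whole solution.

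## II. An Algorithm to Determine $\lambda$ from the Measurements

We use the weight $\mu=\lambda/(1+\lambda)\in[0,1]$ and the cost $F_\mu=(1-\mu)\operatorname{Tr}+\mu\|\cdot\|_1$, so that both pure penalties are included. The window is denoted by $W$.

> **Algorithm 1:** Recover $X$ given the sensors, the cross measurements and an integer $J$
>
> 1. **for** $j=0,\dots,J$ **do**
> 2. &emsp; Compute a feasible minimizer $Z_j$ of $F_{j/J}$
> 3. &emsp; **if** $Z_j=ww'$ and each $w_\ell$ has at most $M/2$ nonzero entries, **return** $Z_j$
> 4. **return** failure

Let $S$ be the union of the supports of the $x_\ell$, and let $K=|S|$. We fix $R\ge1$ and make two assumptions.

- The signals are deterministic, $\|x\|_2=1$, and the $L$-th singular value of $[x_1\cdots x_L]$ is at least $1/R$. The last condition is automatic for $L=1$.
- The sensors are $m_i=m_i^\circ+n_i$, where $m_i^\circ$ is deterministic, $\|m_i^\circ\|_2\le R$, and the $n_i$ are independent standard complex Gaussian vectors.

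Taking $m_i^\circ=0$ gives Gaussian sensors. After rescaling, the model also covers any unit sensors, such as Fourier vectors, with entrywise perturbations of size $1/R$.

A weight $\mu$ has *margin* $\gamma>0$ if

$$F_\mu(Z)-F_\mu(X)\ge\gamma\|Z-X\|_1\quad\text{for every feasible }Z.$$

Such a weight belongs to $W$.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $M\ge2K-1$, $0<\varepsilon<1$, $B=2MNLR/\varepsilon$ and $\gamma=B^{-c}$. With probability at least $1-\varepsilon$, either $W$ is empty or it contains an interval of length $\gamma$ in which every weight has margin $\gamma$.*

**Corollary 1.** *Let $M\ge2K$ and $J=\lceil2/\gamma\rceil$. Almost surely Algorithm 1 returns no matrix other than $X$. The probability that $W\ne\emptyset$ and the algorithm fails is at most $\varepsilon$.*

The proofs need some notation and three lemmas. Let $A$ be the matrix with rows $m_i'$. The cone of feasible directions at $X$ is

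$$\mathcal K(A)=\{\Delta:\ m_i'\Delta_{k,\ell}m_i=0\ \ \forall i,k,\ell,\quad X+a\Delta\succeq0\text{ for some }a>0\}.$$

Let $s=\operatorname{sign}(x)$. As in [4], the directional derivative of $F_\mu$ at $X$ is

$$D_\mu(\Delta)=(1-\mu)\operatorname{Tr}\Delta+\mu G(\Delta),\qquad G(\Delta)=s'\Delta s+\sum_{X_{ab}=0}|\Delta_{ab}|.$$

If $\mu\in W$, then $D_\mu\ge0$ on $\mathcal K$. By convexity, $\mu$ has margin $\gamma$ exactly when $D_\mu\ge\gamma\|\cdot\|_1$ on $\mathcal K$. Both $|\operatorname{Tr}\Delta|$ and $|G(\Delta)|$ are at most $\|\Delta\|_1$, so

$$|D_\mu(\Delta)-D_{\tilde\mu}(\Delta)|\le2|\mu-\tilde\mu|\,\|\Delta\|_1.\tag{2}$$

We write $a\lesssim b$ for $a\le B^{c_1}b$ with an absolute exponent $c_1$. Such an estimate holds *typically* if, for every fixed $c_2$, it holds with probability at least $1-B^{-c_2}$ for some $c_1$ depending only on $c_2$. A union bound combines polynomially many such estimates. For example, typically $\|m_i\|_2\lesssim1$ and $|y_{i,\ell}|\gtrsim1$ for all $i,\ell$.

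**Lemma 1.** *(a) For fixed $H\neq0$ and $\delta>0$,*

$$\mathbb P(|m_i'Hm_i|\le\delta\|H\|_F)=O(\sqrt\delta).$$

*The same holds for $m_i'H\overline{m_i}$ if $H=H^{\mathsf T}$.*

*(b) Let $\rho_1,\dots,\rho_d$, with $d\le M$, be independent random linear functionals on a real or complex Euclidean space of dimension $d$. Suppose that $\mathbb P(|\rho_i(h)|\le\delta)\lesssim\sqrt\delta$ for every unit $h$ and every $\delta>0$. Then typically $\|h\|_2\lesssim\max_i|\rho_i(h)|$ for all $h$.*

**Proof of Lemma 1.** The Carbery–Wright inequality [16] states that a nonzero real polynomial $q$ of degree at most two in a standard Gaussian vector satisfies

$$\mathbb P\big(|q|\le\delta(\mathbb Eq^2)^{1/2}\big)=O(\sqrt\delta),$$

with an absolute constant. In both cases of (a), the degree two Hermite component has second moment at least $\|H\|_F^2$. We apply the inequality to the real or imaginary part, whichever has the larger second moment.

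Part (b) is the standard leave-one-out argument. Choose a unit vector $h_i$ annihilated by all $\rho_k$ with $k\ne i$, and depending only on them. Typically $|\rho_i(h_i)|\gtrsim1$ for all $i$. Then $h=\sum_i\rho_i(h)h_i/\rho_i(h_i)$ for every $h$. ∎

For $T\in\mathbb C^{N\times N}$, put $\Delta_T=(I_L\otimes T)\Delta(I_L\otimes T)'$.

**Lemma 2.** *Suppose that $Tx_\ell=x_\ell$ for all $\ell$ and $\|T-I\|\le1/10$. Then*

$$\mathcal K(AT^{-1})=\{\Delta_T:\Delta\in\mathcal K(A)\},\qquad\|\Delta_T\|_1\le2N\|\Delta\|_1.$$

*The total variation distance between the laws of $A$ and $AT^{-1}$ is $O\big(\sqrt{M(R^2+N)}\,\|T-I\|\big)$.*

**Proof of Lemma 2.** The congruence fixes $X$ and preserves positive semidefiniteness, which gives the identity. Each column of $T$ has $\ell_1$ norm at most $1.1\sqrt N$, which gives the norm bound.

The new sensors are Gaussian with means $(T')^{-1}m_i^\circ$ and covariance $\Sigma=(TT')^{-1}$. The relative entropy of each with respect to the old sensor is

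$$\|((T')^{-1}-I)m_i^\circ\|_2^2+\operatorname{Tr}(\Sigma-I-\log\Sigma)=O\big((R^2+N)\|T-I\|^2\big).$$

Sum over $i$ and apply Pinsker's inequality. ∎

For $h\in\mathbb C^{LN}$, let $h^{\rm out}$ keep the coordinates outside $S$ in each block. Let $\Delta^{\rm out}$ be $\Delta$ with the $S\times S$ part of each block set to zero.

For $L=1$ define $r=s/\|x\|_1$ and $\Pi=I-xr'$. Since $\Pi x=0$, we have $\Pi\Delta\Pi'\succeq0$ on $\mathcal K$. For $L\ge2$ define the real linear map

$$\Lambda(\Delta)=\Big(2\sum_\ell(\Delta_{\ell,\ell})_{S,S^c},\ \ \sum_\ell\operatorname{Tr}(\Delta_{\ell,\ell})_{S^c,S^c}\Big)\in\mathbb C^{K\times(N-K)}\times\mathbb R.$$

Its Euclidean norm satisfies $\|\Lambda(\Delta)\|_2\le\|\Delta^{\rm out}\|_1$.

**Lemma 3.** *Let $M\ge2K-1$. Typically, every $\Delta\in\mathcal K(A)$ satisfies*

$$\|\Delta\|_1\lesssim\begin{cases}\operatorname{Tr}(\Pi\Delta\Pi')+\|\Delta^{\rm out}\|_1,&L=1,\\ \|\Lambda(\Delta)\|_2,&L\ge2.\end{cases}\tag{3}$$

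**Proof of Lemma 3.** Suppose first that $L=1$. Write $\Delta=xb'+bx'+C$ with $C=\Pi\Delta\Pi'$. Adding an imaginary multiple of $x$ to $b$, we may assume that $x'b$ is real.

The vectors $h$ supported on $S$ with $x'h$ real form a real space of dimension $2K-1$. On this space $\|xh'+hx'\|_F\ge\|h\|_2$. Lemma 1 therefore applies to $\rho_i(h)=m_i'(xh'+hx')m_i$ for $i\le2K-1$. We have

$$\Delta=xb_S'+b_Sx'+C_{S,S}+\Delta^{\rm out}\qquad\text{and}\qquad m_i'\Delta m_i=0.$$

Hence $\|b_S\|_2\lesssim\max_i|\rho_i(b_S)|\lesssim\operatorname{Tr}C+\|\Delta^{\rm out}\|_1$, and (3) follows.

Now let $L\ge2$, and define

$$V=\{h:\ y_{i,1}\,m_i'h_\ell-y_{i,\ell}\,m_i'h_1=0\ \ \forall i,\ell\}.$$

For $u=\overline{y_{i,1}}e_\ell-\overline{y_{i,\ell}}e_1$, every feasible $Z$ satisfies $(u\otimes m_i)'Z(u\otimes m_i)=0$. Since $Z\succeq0$, its range lies in $V$. So does the range of every $\Delta\in\mathcal K$. We claim that typically

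$$\operatorname{dist}(h,\mathbb Cx)\lesssim\|h^{\rm out}\|_2\qquad\text{for all }h\in V.\tag{4}$$

Fix $\ell\ge2$, and take $h_1,h_\ell$ supported on $S$. The expression defining $V$ equals $m_i'H\overline{m_i}$, where $H$ is the symmetric part of $x_1h_\ell^{\mathsf T}-x_\ell h_1^{\mathsf T}$. If $(x_1,x_\ell)=(e_1,e_2)$, the coefficients of this quadratic form are, up to sign,

$$h_\ell(1),\quad h_1(2),\quad h_\ell(2)-h_1(1),\quad\text{and }h_1(a),\,h_\ell(a)\text{ for }a>2.$$

Thus $\|H\|_F\gtrsim\operatorname{dist}((h_1,h_\ell),\mathbb C(x_1,x_\ell))$. The general case reduces to this one by a change of basis of $\mathbb C^S$ with condition number at most $R$.

Apply Lemma 1 on the orthogonal complement of $(x_1,x_\ell)$ in $\mathbb C^S\times\mathbb C^S$, which has complex dimension $2K-1$. For $h\in V$ we obtain scalars $a_\ell$ with

$$\|h_1-a_\ell x_1\|_2+\|h_\ell-a_\ell x_\ell\|_2\lesssim\|h^{\rm out}\|_2.$$

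Since $\|x_1\|_2\ge1/R$, we have $|a_\ell-a_2|\lesssim\|h^{\rm out}\|_2$. This proves (4).

For $\Delta\in\mathcal K$, put $\nu=\|\Lambda(\Delta)\|_2$ and write $\Delta=xb'+bx'+C$, where

$$C=(I-X)\Delta(I-X)\succeq0,\qquad b=\Delta x-\tfrac12(x'\Delta x)x\in V.$$

The range of $C$ lies in $V\cap x^\perp$, and $C$ agrees with $\Delta$ on the diagonal outside $S$. Applying (4) to the eigenvectors of $C$ gives $\operatorname{Tr}C\lesssim\nu$.

The first component of $\Lambda$ now gives $\|\sum_\ell x_\ell(b_\ell^{\rm out})'\|_F\lesssim\nu$, and hence $\|b^{\rm out}\|_2\lesssim\nu$. By (4), $\Delta=\alpha X+E$ with $\|E\|_1\lesssim\nu$. Finally, the constraint $\alpha|y_{1,1}|^2+m_1'E_{1,1}m_1=0$ gives $|\alpha|\lesssim\nu$. ∎

**Proof of Theorem 1.** By (2), it suffices to find one weight with margin $\gtrsim1$. Choose $\chi\lesssim1$ so that (3) holds with constant $\chi$ with probability at least $1-\varepsilon/6$. Call such matrices $A$ *regular*.

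All maps $T$ below fix the signals and satisfy $\|T-I\|=O(Nt)$. Choose a small $t\gtrsim1$ so that Lemma 2 applies to them with total variation distance at most $\varepsilon/6$.

We will use the following comparison. For an interval $\mathcal I\subset[0,1]$ and $\gamma_1>0$, define

$$\mathcal E=\{A:W\cap\mathcal I\ne\emptyset\},\qquad \mathcal G=\{A:\text{some weight in }\mathcal I\text{ has margin }\gamma_1\}.$$

These sets are semialgebraic, and $\mathcal G\subset\mathcal E$. Suppose that a single deterministic $T$ satisfies $AT^{-1}\in\mathcal G$ for every regular $A\in\mathcal E$. Then

$$\mathbb P(\mathcal E)-\varepsilon/6\le\mathbb P(AT^{-1}\in\mathcal G)\le\mathbb P(\mathcal G)+\varepsilon/6,$$

and therefore

$$\mathbb P(\mathcal E\setminus\mathcal G)\le\varepsilon/3.\tag{5}$$

The map $T$ may depend on $x$, but it must not depend on the successful weight.

**Case 1: $L=1$.** Let $\kappa=\|x\|_1^2\in[1,K]$. For $u\in[0,1]$ put

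$$Q_u=uI+(1-u)rr',\qquad E_u(\Delta)=\operatorname{Tr}(Q_u\Delta)+\frac{1-u}{\kappa}\|\Delta^{\rm out}\|_1.$$

Then $E_u=u\operatorname{Tr}+(1-u)G/\kappa$. This is $D_\mu$ times a factor in $(0,1]$, and the correspondence $u\leftrightarrow\mu$ is a bijection of $[0,1]$. Define

$$\beta=1+2t,\qquad\theta=(1-t\sqrt K)^{-1},\qquad\tilde u=(u+t)/\beta\in[0,1],$$

$$T_1=\beta I-t\,x(x+r)',\qquad T=(I_S\oplus\theta I_{S^c})\,T_1.$$

Since $x'x=r'x=1$, we have $Tx=x$.

Write an arbitrary vector as $w=\xi x+h$, with $\xi=r'w$ and $h=\Pi w$. Let $p=x'h$. Then $T_1w=(\xi-tp)x+\beta h$, and

$$w'Q_uw=|\xi|^2+2u\operatorname{Re}(\bar\xi p)+u\|h\|_2^2.$$

In the following difference the terms containing $\xi$ cancel:

$$w'(T_1'Q_{\tilde u}T_1-Q_u)w=t\|h\|_2^2+t^2|p|^2+2t(u+t)\big(\|h\|_2^2-|p|^2\big)\ge t\|h\|_2^2.$$

Multiplying the coordinates outside $S$ by $\theta$ can only increase the form $Q_{\tilde u}$. So $T'Q_{\tilde u}T-Q_u-t\Pi'\Pi$ is positive semidefinite. It annihilates $x$, and hence has nonnegative inner product with every $\Delta\in\mathcal K(A)$.

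For $v$ supported on $S$,

$$\|T_1v\|_1\ge\big(\beta-t(\sqrt K+1)\big)\|v\|_1\ge\|v\|_1/\theta.$$

The matrix $T$ is block diagonal and equals $\theta\beta I$ on $S^c$. It follows that $\|\Delta_T^{\rm out}\|_1\ge\beta\|\Delta^{\rm out}\|_1$. Using $(1-\tilde u)\beta=1-u+t$, we obtain

$$E_{\tilde u}(\Delta_T)\ge E_u(\Delta)+t\operatorname{Tr}(\Pi\Delta\Pi')+\frac t\kappa\|\Delta^{\rm out}\|_1.$$

Suppose that $A$ is regular and $u$ corresponds to a weight in $W$. Then the right side is at least $t\|\Delta_T\|_1/(2NK\chi)$. By Lemma 2, (5) applies with $\mathcal I=[0,1]$ and $\gamma_1=t/(2NK\chi)$. This proves the theorem for $L=1$.

**Case 2: $L\ge2$, small weights.** Put

$$d=2K(N-K)+1,\qquad\mu_0=\frac{\varepsilon t}{48N\chi d^{3/2}}\gtrsim1.$$

Let $\mathcal B$ be the set of $A$ for which $W$ meets $[0,\mu_0]$ but the weight $0$ does not have margin $\mu_0$. For $A\in\mathcal B$, every $\Delta\in\mathcal K(A)$ has $\operatorname{Tr}\Delta\ge-2\mu_0\|\Delta\|_1$, and some $\Delta\in\mathcal K(A)$ has $\operatorname{Tr}\Delta<\mu_0\|\Delta\|_1$.

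Draw $p=(\Gamma,\tau)\in\mathbb C^{K\times(N-K)}\times\mathbb R\cong\mathbb R^d$ uniformly from $[-t,t]^d$, independently of $A$. In the coordinates $(S,S^c)$ define

$$T_p=\begin{bmatrix}I&\Gamma\\0&((1+\tau)I-\Gamma'\Gamma)^{1/2}\end{bmatrix},\qquad\text{so that}\quad T_p'T_p=\begin{bmatrix}I&\Gamma\\\Gamma'&(1+\tau)I\end{bmatrix}.$$

Then $\operatorname{Tr}\Delta_{T_p}=\operatorname{Tr}\Delta+\langle p,\Lambda(\Delta)\rangle$.

Fix a regular $A$. If $\mathcal K(A)=\{0\}$, then $AT_p^{-1}\notin\mathcal B$. Otherwise define

$$\varphi(p)=\inf\{\operatorname{Tr}\Delta+\langle p,\Lambda(\Delta)\rangle:\ \Delta\in\mathcal K(A),\ \|\Lambda(\Delta)\|_2=1\}.$$

By Lemma 2 and regularity, $AT_p^{-1}\in\mathcal B$ implies $|\varphi(p)|\le\delta\triangleq4N\chi\mu_0$.

As in [14], we use the fact that a random point is rarely near the boundary of a convex set. The function $\varphi$ is an infimum of affine functions with unit gradients and bounded intercepts. It is therefore concave, and $\|\nabla\varphi\|_2=1$ almost everywhere. At almost every $p$, some coordinate $j$ thus satisfies $|\partial_j\varphi|\ge d^{-1/2}$.

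On a line parallel to the $j$-th axis, concavity makes each of the sets $\{\partial_j\varphi\ge d^{-1/2}\}$ and $\{\partial_j\varphi\le-d^{-1/2}\}$ an interval, up to a null set. In each interval the points with $|\varphi|\le\delta$ have total length at most $2\delta\sqrt d$. Summing over $j$ gives

$$\mathbb P(|\varphi(p)|\le\delta)\le2d^{3/2}\delta/t=\varepsilon/6.$$

Adding the probability of irregularity and the total variation distance, we conclude that $\mathbb P(\mathcal B)\le\varepsilon/2$.

**Case 3: $L\ge2$, weights in $[\mu_0,1]$.** Take $T=I_S\oplus(1+t)I_{S^c}$. This multiplies the entries of $\Delta^{\rm out}$ by at least $1+t$ and leaves the other entries unchanged. The diagonal of $\Delta^{\rm out}$ is nonnegative on $\mathcal K$. For regular $A$ and $\mu\in W\cap[\mu_0,1]$, we therefore have

$$D_\mu(\Delta_T)\ge D_\mu(\Delta)+t\mu\|\Delta^{\rm out}\|_1\ge\frac{t\mu_0}{2N\chi}\|\Delta_T\|_1.$$

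So (5) applies with $\mathcal I=[\mu_0,1]$. The exceptional events in Cases 2 and 3 have total probability less than $\varepsilon$. ∎

**Proof of Corollary 1.** An interval of length $\gamma$ contains a grid point, and $X$ passes the test in line 3. It remains to exclude wrong outputs, for which we use a dimension count of the kind introduced in [17].

Fix $\ell$ and a support of size $k\le M/2$. The matrices $vv'\ne x_\ell x_\ell'$ with $v$ supported there form a semialgebraic set of dimension at most $2k-1$. For each of them, the equations $|m_i'v|=|m_i'x_\ell|$ confine $A$ to a set of codimension at least $M$. Since $M>2k-1$, the union of these sets is null.

Almost surely, then, any accepted $w$ has $w_\ell=\omega_\ell x_\ell$ with $|\omega_\ell|=1$. The cross measurements are almost surely nonzero, so all the $\omega_\ell$ are equal. ∎

The margin also allows for noise and inexact solutions. Line 3 is then replaced by cross validation [18], for which one spare sensor suffices.

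**Corollary 2.** *There is an absolute constant $c'$ such that the following holds for $2K-1\le M\le N$, $J=\lceil2/\gamma\rceil$ and $\eta\le B^{-c'}$. Suppose that each vector $y_i=(y_{i,\ell})_\ell$ carries an error of norm at most $\eta$. Let each $Z_j$ be feasible for the noisy data, with cost within $\eta$ of the minimum. Draw one more sensor from the model, independently, and let $\hat X$ be the $Z_j$ that best fits its equally noisy measurements. Then*

$$\mathbb P\big(W\ne\emptyset\ \text{ and }\ \|\hat X-X\|_1>B^{c'}\eta\big)\le2\varepsilon.$$

**Proof of Corollary 2.** Apply Lemma 1(b) to the first $M$ columns of $A$. Typically there are vectors $d_k$ with $m_i'd_k=\delta_{ik}$ and $\|d_k\|_2\lesssim1$. Denote the errors by $\zeta_i$, and put

$$E=\sum_i\|y_i\|_2^{-2}(\zeta_iy_i')\otimes(d_im_i').$$

Then $\|E\|\lesssim\eta$, and

$$(I_L\otimes m_i')(I+E)=\big(I_L+\zeta_iy_i'/\|y_i\|_2^2\big)(I_L\otimes m_i').$$

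So congruence by $I+E$ maps the noiseless feasible set onto the noisy one. Since $F_\mu\ge\operatorname{Tr}$, all the $Z_j$ have norm $\lesssim1$. The congruence and its inverse therefore move $X$ and the $Z_j$ by $\lesssim\eta$. The preimage of $Z_j$ thus exceeds the cost of $X$ by $\lesssim\eta$. At a grid point with margin $\gamma$, this gives $\|Z_j-X\|_1\lesssim\eta$.

Apply Lemma 1(a) to the largest block of each $Z_j-X$. Typically, the residual of every $Z_j$ on the spare sensor equals $\|Z_j-X\|_1$ up to polynomial factors and an additive error $\lesssim\eta$. The best fitting $Z_j$ therefore also has error $\lesssim\eta$. ∎

## III. Tightness of the Bounds on $\lambda$

In [4], the ends of the window are expressed through the infima of $G$ over the slices $\operatorname{Tr}\Delta=\pm1$ of $\mathcal K$. Membership in $\mathcal K$ involves a range condition, which P-Cal-$\lambda$ drops. It works instead with the larger closed cone

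$$\hat{\mathcal K}(A)=\{\Delta=xb'+bx'+C:\ C\succeq0,\quad m_i'\Delta_{k,\ell}m_i=0\ \ \forall i,k,\ell\}.$$

This replacement can lose the whole window. Take $x=e_1\in\mathbb C^2$, $m_1=e_1+2e_2$ and $m_2=e_2$. Then $X$ is the only feasible point, so every weight succeeds. However, $\Delta=\left[\begin{smallmatrix}-4&1\\1&0\end{smallmatrix}\right]$ lies in $\hat{\mathcal K}$, with $\operatorname{Tr}\Delta=-4$ and $G(\Delta)=-2$. The relaxed test rejects every weight.

The analogous gap for the nuclear norm is studied in [19], and a related genericity theorem for uniquely feasible programs appears in rigidity theory [20]. We show that the gap here is exceptional for all $M$ and $N$.

**Theorem 2.** *Let $x_1,\dots,x_L$ be linearly independent. For almost every $A$, the cone $\hat{\mathcal K}(A)$ is the closure of $\mathcal K(A)$. In particular, dropping the range condition changes neither bound on $\lambda$.*

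**Proof of Theorem 2.** For Hermitian $H$, the function $d_H(A)=\operatorname{dist}(H,\mathcal K(A))$ is semialgebraic by the Tarski–Seidenberg theorem. Hence it is continuous outside a null set. Remove these null sets for a countable dense family of $H$. Since $d_H$ is 1-Lipschitz in $H$, every $d_H$ is continuous at each remaining $A$.

Fix such an $A$, and let $\Delta=xb'+bx'+C\in\hat{\mathcal K}(A)$. The averaging identity of rigidity theory (see [21]) gives, for $t>0$,

$$(x-tb)(x-tb)'+2t\Delta=(x+tb)(x+tb)'+2tC\succeq0.$$

Choose $U$ with $Ux_\ell=b_\ell$ for all $\ell$, and put $T=I-tU$. For small $t$, the identity says that $X+2t\Delta_{T^{-1}}\succeq0$. Thus $\Delta_{T^{-1}}\in\mathcal K(AT)$. As $t\to0$, we have $AT\to A$ and $\Delta_{T^{-1}}\to\Delta$. Continuity gives $d_\Delta(A)=0$.

The last assertion follows because $G$ is continuous and positively homogeneous. ∎

**Remark 1.** For $L=1$, no fewer than $2K-1$ sensors can give a margin. If $M\le2K-2$, counting dimensions gives a nonzero $\Delta=xb'+bx'$ supported on $S\times S$ with $\pm\Delta\in\hat{\mathcal K}$. Every $D_\mu$ is linear along this direction. By Theorem 2, almost surely no weight has a positive margin.

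## IV. Worst Case Results

In this section $L=1$, the data are rational, and we return to the weight $\lambda$.

**Theorem 3.** *Let $A\in\mathbb Q^{M\times N}$ have rank $N$, and let $0\ne x\in\mathbb Q^N$. From $A$ and the magnitudes $|Ax|$ alone, one can compute in polynomial time an invertible matrix $\Phi$ with the following property. For the sensors $A\Phi^{-1}$ and the signal $\Phi x$, the window contains a nonempty open subinterval of $(1,3)$.*

The measurements are unchanged by $\Phi$. In a suitable basis, therefore, every such phase retrieval problem is solved exactly by (1) at some weight.

**Corollary 3.** *Consider instances with $M=2K$ that have a $K$-sparse solution, and in which every $K$-sparse solution has a nonempty window. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds a weight in one of these windows on all such instances.*

Both statements follow from one construction. It reads digits from a parameter by means of rapidly decreasing weights, an idea also used for linear programs in [10]. Let $K=n+1\ge2$ and $\rho=2^{-n-1}$. For $\sigma\in\{\pm1\}^{\{0,\dots,n\}}$ with $\sigma_0=1$, put

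$$\lambda_\sigma=2+\sum_{k=1}^n2^{-k}\sigma_k.$$

**Lemma 4.** *One can compute, in time polynomial in $K$, an invertible $\Psi\in\mathbb Q^{K\times K}$ and a rational $\omega>0$ with two properties.*

*(a) If $z$ has unimodular entries and $z_0=1$, then $\|\Psi z-\mathbf 1\|_\infty\le1/4$.*

*(b) If $|\lambda-\lambda_\sigma|\le\rho$ and $C\succeq0$ has unit diagonal, then*

$$f_\lambda(\Psi C\Psi')-f_\lambda(\Psi\sigma\sigma'\Psi')\ge\omega\sum_{k=1}^n(2-2\sigma_k\operatorname{Re}C_{k0}).$$

*The right side vanishes only for $C=\sigma\sigma'$.*

**Proof of Lemma 4.** Let $q=\rho^2/16$, $v=(0,q,\dots,q^n)^{\mathsf T}$ and $P_1=e_0v'+ve_0'$. Let $P_0$ be the symmetric matrix with $(P_0)_{kj}=q^k2^{-j}$ for $1\le j<k$, and with zero diagonal and zero row $0$.

Write $C_{kj}=\sigma_k\sigma_ju_k'u_j$ with unit vectors $u_k$. Put $d_k=\|u_k-u_0\|_2$, so that the sum in (b) is $\sum_kd_k^2$. With $t=\lambda-2$,

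$$\langle P_0-tP_1,\,C-\sigma\sigma'\rangle=\sum_{k=1}^nq^k\sigma_k\Big[t\,d_k^2-\sum_{1\le j<k}2^{-j}\sigma_j\|u_k-u_j\|_2^2\Big].$$

The assumption on $\lambda$ gives $\sigma_k\big(t-\sum_{1\le j<k}2^{-j}\sigma_j\big)\ge\rho$. We also have

$$\big|\|u_k-u_j\|_2^2-d_k^2\big|\le2d_kd_j+d_j^2\le\tfrac\rho2d_k^2+\tfrac3\rho d_j^2.$$

The $k$-th term is therefore at least $q^k\big(\frac\rho2d_k^2-\frac3{2\rho}\sum_{j<k}d_j^2\big)$. After summation, $d_j^2$ has coefficient at least $q^j(\rho/2-3q/\rho)\ge q^j\rho/4$. Hence

$$\langle P_0-tP_1,\,C-\sigma\sigma'\rangle\ge\gamma_0\sum_kd_k^2,\qquad\gamma_0=q^n\rho/4.\tag{6}$$

For any real symmetric $E$, the same representation gives

$$|\langle E,\,C-\sigma\sigma'\rangle|\le\|E\|_1\sum_kd_k^2.\tag{7}$$

Let $\Psi_0$ have column $0$ equal to $\mathbf 1$. Let its column $k\ge1$ be $(1,\dots,1,-k,0,\dots,0)^{\mathsf T}/(8n^2)$, with $k$ ones. Then $D=\Psi_0'\Psi_0$ is diagonal and $D_{00}=K$. Define

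$$H=\tfrac12P_0+(2+\tfrac1K)ve_0'-\tfrac1Ke_0v',\qquad\Psi=\Psi_0(I+\eta D^{-1}H).$$

We have $H+H'=P_0+2P_1$ and $\Psi'\mathbf 1=Ke_0-\eta v/K$. Consequently,

$$\Psi'(I+\lambda\mathbf 1\mathbf 1')\Psi=(D+\lambda K^2e_0e_0')+\eta(P_0-tP_1)+\eta^2E_\lambda,\tag{8}$$

where $E_\lambda=H'D^{-1}H+\lambda vv'/K^2$.

Choose $\eta=2^{-\operatorname{poly}(K)}$ so small that $\Psi$ is invertible, each row of $\Psi-\Psi_0$ has $\ell_1$ norm at most $1/8$, and $\eta\|E_\lambda\|_1\le\gamma_0/2$ for $\lambda\in[1,3]$. Then (a) holds. In particular, $\Psi\sigma$ has positive entries.

Finally, $\|Z\|_1\ge\mathbf 1'Z\mathbf 1$, with equality at $Z=\Psi\sigma\sigma'\Psi'$. The diagonal term of (8) is orthogonal to $C-\sigma\sigma'$. Now (6)–(8) give (b) with $\omega=\eta\gamma_0/2$. ∎

**Proof of Theorem 3.** Select $N$ independent rows of $A$. List first those with a nonzero measurement, and scale them to have measured magnitude one. The resulting matrix $A_0$ satisfies $A_0x=\pm(\sigma,0)$ for some sign vector $\sigma$ with $\sigma_0=1$.

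Put $\Phi=(\Psi\oplus I)A_0$, with $\Psi=1$ if $\sigma$ has a single entry. The selected sensors force $Z=\Psi C\Psi'\oplus0$, where $C\succeq0$ has unit diagonal. Lemma 4(b) then gives recovery for $|\lambda-\lambda_\sigma|\le\rho$. The remaining sensors only shrink the feasible set. ∎

**Proof of Corollary 3.** We reduce from the NP-complete problem Partition: given $a\in\mathbb N^K$, decide whether $a'\sigma=0$ for some sign vector $\sigma$.

The unknown is $(w,\zeta)\in\mathbb C^K\times\mathbb C^K$. With $z=\Psi^{-1}w$ and a large integer $\Omega$, prescribe the $2K$ measurements

$$|z_k|^2=1\ \ (0\le k\le n),\qquad|z_0+\mathrm iz_k+\Omega\zeta_k|^2=2\ \ (1\le k\le n),\qquad|a'z+\Omega\zeta_0|^2=0.$$

By Lemma 4(a), all entries of $w$ are nonzero in any solution. A $K$-sparse solution therefore has $\zeta=0$, and the second group of measurements forces $z_k=\pm z_0$. Up to phase, the $K$-sparse solutions are exactly the vectors $(\Psi\sigma,0)$ with $a'\sigma=0$.

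Nonzero entries of $Z$ outside its $w$-block strictly increase $f_\lambda$. By Lemma 4(b), the window of $(\Psi\sigma,0)$ therefore contains $\lambda_\sigma$.

For any other sign vector $\tilde\sigma$ with $\tilde\sigma_0=1$, the vector $(\Psi\tilde\sigma,\,-(a'\tilde\sigma/\Omega)e_0)$ also satisfies the measurements. At $\lambda_{\tilde\sigma}$, its first part costs at least $4\omega$ less than $\Psi\sigma$, by Lemma 4(b). Its second part adds $O(K\|a\|_1/\Omega)$ to the cost. This is below $4\omega$ for an $\Omega$ with polynomially many digits. Hence $\lambda_{\tilde\sigma}$ is outside the window of $(\Psi\sigma,0)$.

That window is thus an interval containing exactly one point of the arithmetic progression $\{\lambda_{\tilde\sigma}\}$. Given any weight in it, one of its at most two neighbors in the progression is $\lambda_\sigma$. The binary digits of $\lambda_\sigma$ give $\sigma$. Running the supposed algorithm for its polynomial time bound and checking these candidates decides Partition. ∎

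## V. Conclusions

We have compared the success of quadratic basis pursuit at some weight with its success at a weight that can be found from the data. In the worst case, passing from the first to the second is NP-hard. For Gaussian or slightly perturbed sensors with $M\ge2K$, the two events differ by probability at most $\varepsilon$, at the cost of a number of semidefinite programs polynomial in $M,N,L,R$ and $1/\varepsilon$. Recovery probabilities measured with an oracle weight are therefore attainable without the signal. Once the signal is recovered, P-Cal-$\lambda$ almost surely gives the exact ends of its window.

The exponent in Theorem 1 has not been optimized, so the theorem does not prescribe a practical grid size. For $L\ge2$, $K$ counts the union of the supports. Whether twice the sparsity of each individual signal suffices remains open.
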